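# Sharp Limits on the Gain of Ordering in Linear Regression with Adversarial Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Kontonis, Ma and Tzamos showed that a learner who chooses the order of $n$ random points on the unit sphere of $\mathbb R^d$ can cut its loss in noiseless online linear regression by a factor $\Omega(\min\{d,n^{2/d}\})$. They left open the effect of label noise. We answer this question for bounded adversarial noise, with regret measured against the best linear predictor in hindsight.

For an arbitrary dataset with adversarial labels in $[-1,1]$, we prove that choosing the order improves the minimax regret by a factor of at most $14$, and by an amount of at most $d\ln\ln(n/d)+O(d)$. The additive bound is tight up to $O(d)$ for all $n\ge 3d$.

For spherical data with such labels and $d\geq3$, the optimal saving over random order is $d\ln\min\{d,\ln(n/d)\}\pm O(d)$, while orders chosen without looking at the labels save only $O(d)$. Finally, suppose spherical data are labeled by a random unit target, with adversarial noise of size at most $\eta$. Then the multiplicative gain is $O(1+1/(\eta^2d\ln(n/d)))$, and this bound is attained up to constants whenever it is below $\min\{d,n^{2/d}\}$.

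## 1 Introduction

In self-directed learning [GS94], the learner sees a pool of unlabeled examples and decides which one to predict next. Kontonis, Ma and Tzamos [KMT23] studied this model for linear regression. They defined the *Gain from Ordering* as the ratio between the optimal random-order loss and the self-directed loss. For a uniformly random unit target, they proved that the optimal gain is hard to approximate on arbitrary data, assuming the Exponential Time Hypothesis. On spherical data, they showed that a greedy order gains $\Omega(\min\{d,n^{2/d}\})$.

**Beyond Realizable Labels** These results assume that the labels are exactly linear, so learning is over after $d$ independent examples. The conclusion of [KMT23] asks what happens under noise. We first consider the standard non-realizable model, in which the labels are bounded and otherwise arbitrary [Vov01, AW01, BKM+15, GGHS19].

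**Definition 1.1** (Regression with Adversarial Labels)**.** *A dataset $X$ is a list of $n\ge3d$ points spanning $\mathbb R^d$, known to the learner. In each round $t=1,\dots,n$:*

- *An unlabeled example $x_t$ of $X$ is selected, and the learner predicts $\hat y_t\in\mathbb R$.*
- *An adversary, who sees the play so far, reveals a label $y_t\in[-1,1]$.*

*The regret is $\mathrm{Reg}=\sum_t(\hat y_t-y_t)^2-\min_{w\in\mathbb R^d}\sum_t(w\cdot x_t-y_t)^2$.*

**Definition 1.2** (Four Ways to Order)**.** *The minimax expected regret on $X$ is denoted by*

- *$R^{\rm self}$, if the learner selects each example adaptively;*
- *$R^{\rm fix}$, if the learner privately chooses a (possibly random) order before seeing any label;*
- *$R^{\rm rand}$, if each example is uniformly random among the unlabeled ones;*
- *$R^{\rm worst}$, if the adversary selects each example adaptively.*

Clearly $R^{\rm self}\le R^{\rm fix}\le R^{\rm rand}\le R^{\rm worst}$. We call $R^{\rm rand}/R^{\rm self}$ the *gain* and $R^{\rm rand}-R^{\rm self}$ the *saving*. Our question is the following.

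*How much of the advantage of ordering survives when the labels are not exactly linear?*

### 1.1 Our Results and Techniques

Throughout, $L=\ln(n/d)$, and all implied constants are absolute. View $X$ as an $n\times d$ matrix, let $V\subseteq\mathbb R^n$ be its column space, and set
$$\Lambda=2\ln \mathrm{vol}_d\big(V\cap[-\tfrac12,\tfrac12]^n\big).$$
This quantity does not depend on the order of the examples. Our first result shows that it nearly determines the regret under every way of ordering them.

**Theorem 1.3** (Arbitrary Data)**.** *For every dataset, with adversarial labels in $[-1,1]$,*
$$\max\{d,\ \Lambda-d\ln(1+\Lambda/d)-2d\}\ \le\ R^{\rm self}\ \le\ R^{\rm worst}\ \le\ \Lambda+9d .$$
*Consequently $R^{\rm worst}\le14R^{\rm self}$ and*
$$R^{\rm worst}-R^{\rm self}\le d\ln(1+L)+11d .$$
*For all $d\ge1$ and $n\ge3d$, some dataset in the unit ball has $R^{\rm rand}-R^{\rm self}\ge d\ln L-O(d)$.*

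In particular, the gain tends to $1$ whenever the regret per dimension tends to infinity. The lower bound is an information argument. When all label means are small, a unit of information costs almost the same squared loss on every example, so the order hardly matters. The upper bound aggregates clipped linear predictors. An entropy argument matches its normalizing constant to the volume of the cube section.

We next determine the saving on the spherical data of [KMT23].

**Theorem 1.4** (Spherical Data)**.** *Let $d\ge3$, and let $X$ consist of $n\ge3d$ independent uniform points on the unit sphere. With probability at least $0.99$ over $X$, for adversarial labels in $[-1,1]$,*
$$R^{\rm fix},\,R^{\rm rand}=dL-d\ln L\pm O(d),\qquad R^{\rm self}=dL-d\ln L-d\ln\min\{d,L\}\pm O(d).$$
*When $n/d$ exceeds an absolute constant, Algorithm 1 attains the last bound with $\mathrm{poly}(n,d)$ arithmetic operations.*

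So for $n\le de^d$, spherical data allow the largest saving of any dataset, up to $O(d)$. Algorithm 1 always selects the example on which its current prediction is largest in absolute value. By the bound on $R^{\rm fix}$, some such use of the labels is necessary. In the noiseless problem with a uniform target, by contrast, an order chosen in advance is optimal [KMT23, Proposition 3.4].

Finally, we return to the model of [KMT23] and ask how much noise its gain tolerates. Let $w^*$ be a uniform unit vector. Let the labels be $y_t=w^*\cdot x_t+\xi_t$, where an adversary who knows $w^*$ chooses $|\xi_t|\le\eta$. With regret as in Definition 1.1, let $R^{\rm self}_\eta$ and $R^{\rm rand}_\eta$ be the minimax expected regrets, and let $\mathcal G_\eta=R^{\rm rand}_\eta/R^{\rm self}_\eta$. For $\eta=0$ this is the optimal Gain from Ordering of [KMT23].

**Theorem 1.5** (Noise Tolerance of the Gain)**.** *Let $X$ be as in Theorem 1.4. With probability at least $0.9$ over $X$, for every $\eta>0$,*
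$$\Omega\Big(\min\Big\{d,\ n^{2/d},\ 1+\frac1{\eta^2dL}\Big\}\Big)\ \le\ \mathcal G_\eta\ \le\ O\Big(1+\frac1{\eta^2dL}\Big).$$

The guarantee $\min\{d,n^{2/d}\}$ exceeds $2$ only when $n>2^{d/2}$. In that range, noise of size $1/d$ already reduces the gain to a constant, although a typical clean label has size $1/\sqrt d$.

### 1.2 Related Work

The forecaster underlying our algorithms is due to Vovk [Vov01] and Azoury and Warmuth [AW01]. Takimoto and Warmuth [TW00] found the minimax regret $\ln n-\ln\ln n+O(1)$ for predicting a mean. Bartlett et al. [BKM+15] extended their shrinkage strategy to designs with a known order. Our decreasing regularizer is a forward version of this shrinkage, which works when the order depends on the labels.

The closest bounds are those of Gaillard et al. [GGHS19]. They prove the upper bound $d\ln(1+n/d)+d$ for every design. Using the van Trees inequality, they also prove the lower bound $d(L-\ln\ln n-3)$ for the worst ordered design. The gap between these bounds is as large as the entire effect of ordering. We follow their use of van Trees for label-independent orders, but adaptive orders need a different argument. Qian, Rakhlin and Zhivotovskiy [QRZ24] use exponential weights with design-dependent priors to obtain worst-case rates.

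Lower bounds through mutual information are classical for logarithmic loss [CB94], and Mourtada [Mou23] relates Gaussian log-loss regret to intrinsic volumes. Our proof of Lemma 3.2 adapts the entropy method of discrepancy theory [Spe85]. In classification, selecting the example of largest margin was analyzed in [DKTZ23]. Devulapalli and Hanneke [DH24] showed that agnostic self-directed classification has worst-case regret $\sqrt{\mathrm{VC}\cdot n}$, up to a logarithmic factor.

## 2 Notation and Preliminaries

We write $m=n/d$, so $L=\ln m>1$. For $f\in\mathbb R^n$, $f(i)$ is its coordinate at the $i$-th point of $X$, and $f_t$ is its coordinate at the example of round $t$. Let $y\in\mathbb R^n$ be the label vector and $P$ the orthogonal projection onto $V$. Put $G_t=\sum_{\tau\le t}x_\tau x_\tau^\top$, $G=G_n$ and $b_t=\sum_{\tau\le t}y_\tau x_\tau$. Then
$$\mathrm{Reg}=\sum_t\big[(\hat y_t-y_t)^2-y_t^2\big]+b_n^\top G^{-1}b_n,\qquad b_n^\top G^{-1}b_n=\|Py\|^2.\tag{1}$$
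"Large $m$" means $m\ge m_0$ for an absolute constant $m_0$. Our lower bounds draw all labels before play begins, so it suffices to prove them for deterministic learners. We use four standard facts.

**Fact 2.1** (Aggregation [Vov01])**.** *Suppose labels and expert predictions lie in $[-1,1]$. For any prior $\mu$ on the experts, some learner has total squared loss at most $-2\ln\int e^{-\mathrm{Loss}(f)/2}\,d\mu(f)$ on every sequence.*

**Fact 2.2** (Cube Sections [Vaa79, Bal89])**.** *Every $d$-dimensional subspace $V\subseteq\mathbb R^n$ has $0\le\Lambda\le dL$.*

**Fact 2.3** (Uniform Convergence; see [Ver18, Section 8.3])**.** *Take $k$ independent samples from any distribution on $\mathbb R^d$. With probability at least $0.99$, every halfspace has empirical frequency within $C_1\sqrt{d/k}$ of its probability, where $C_1$ is absolute.*

**Fact 2.4.** *Let $d\ge3$, let $u$ be a unit vector, and let $x$ be uniform on the unit sphere. Then $u\cdot x$ has density $c_d(1-z^2)^{(d-3)/2}$ with $\sqrt d/4\le c_d\le\sqrt d/2$. In particular, $\Pr(|u\cdot x|\le\tau/\sqrt d)\le\tau$.*

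## 3 Ordering Saves Little under Arbitrary Data

In this section we derive Theorem 1.3. The first three statements below are proved in Appendix A.

**An Upper Bound for Every Order** A comparator that predicts outside $[-1,1]$ has a larger loss than its clipped version. The learner can therefore afford to give it a smaller prior weight. Define
$$U(f)=\tfrac12\sum_i(|f(i)|-1)_+^2,\qquad Z=\int_Ve^{-U(f)}\,df.$$

**Proposition 3.1.** $R^{\rm worst}\le2\ln Z-d\ln(2\pi)$.

The integral $Z$ includes vectors with some large coordinates. The next lemma shows that they contribute only a constant factor per dimension, however large $n$ is.

**Lemma 3.2.** $Z\le(8e^3)^d\,e^{\Lambda/2}$.

**A Lower Bound for Every Order** The adversary draws the label means uniformly from a shrunken copy of the cube section. Shrinking reduces the entropy of the means. In return, it keeps all label variances close to $1$, so the learner cannot find cheap information.

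**Proposition 3.3.** *We have $R^{\rm self}\ge d$. Moreover, $R^{\rm self}\ge(1-\delta^2)\big(\Lambda+d\ln(2\delta^2/\pi)\big)$ for every $\delta\in(0,1)$.*

The price of shrinking cannot be avoided. Appendix B.5 shows this with a dataset of a few long vectors and many short ones.

**Proposition 3.4.** *For all $d\geq1$ and $n\ge3d$, some dataset in the unit ball has $R^{\rm rand}-R^{\rm fix}\ge d\ln L-O(d)$.*

**Proof of Theorem 1.3** Proposition 3.1 and Lemma 3.2 give $R^{\rm worst}\le\Lambda+d(6+2\ln8-\ln2\pi)\le\Lambda+9d$.

If $\Lambda=0$, the claimed lower bound is just $R^{\rm self}\ge d$. Otherwise take $\delta^2=d/(d+\Lambda)$ in Proposition 3.3. Since $\delta^2\Lambda\le d$ and the logarithm is negative,
$$R^{\rm self}\ge\Lambda-d-d\ln(1+\Lambda/d)-d\ln(\pi/2).$$
This proves the lower bound, and the additive bound follows from Fact 2.2.

For the ratio, put $a=\Lambda/d$. If $a\le5$, then $R^{\rm worst}\le14d\le14R^{\rm self}$. If $a\ge5$, then $14(a-\ln(1+a)-2)\geq a+9$, because the difference is positive at $5$ and increasing. Proposition 3.4 gives tightness. $\square$

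## 4 The Optimal Saving for Spherical Data

Put
$$K=\min\{d,L\},\qquad\kappa=\frac K{100d},\qquad T_1=\lceil dm^{0.75}\rceil,\qquad T_2=\lceil dm^{0.95}\rceil.$$

---

**Algorithm 1** MostConfidentFirst$(X)$

Set $\lambda_0=10^{-6}KL$.

**for** $t=1,\dots,n$ **do**

1. Set $A_{t-1}=\lambda_{t-1}I+G_{t-1}$ and $w_t=A_{t-1}^{-1}b_{t-1}$.
2. Select an unlabeled example $x_t$ that maximizes $|w_t\cdot x_t|$.
3. Set $\ell_t=x_t^\top A_{t-1}^{-1}x_t$, predict $\hat y_t=(w_t\cdot x_t)/(1+\ell_t)$, and receive $y_t$.
4. Set $\Delta_t=\min\{\lambda_{t-1},\kappa\ell_t/64\}$ if $T_1<t\le T_2$, and $\Delta_t=0$ otherwise.
5. Set $\lambda_t=\lambda_{t-1}-\Delta_t$.

---

Starting with regularizer $\lambda_0$ saves $d\ln\lambda_0$ in regret. However, the regularizer must eventually be removed in order to compete with all of $\mathbb R^d$. Removing an amount $\Delta_t$ costs about $\Delta_t\|w_t\|^2$, while each round provides slack of about $\ell_t(w_t\cdot x_t)^2$. Under random order, the slack pays for $\lambda_0\approx L$. The most confident example provides about $K$ times more slack than a random one, and so pays for $\lambda_0\approx KL$.

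The following statements are proved in Appendix B.

**Lemma 4.1** (Regular Datasets)**.** *For $d\geq 3$ and large $m$, spherical data satisfy the following with probability at least $0.99$.*

1. *For every unit $u$ and $\tau\ge m^{-1/4}/4$, at most $2\tau n$ examples have $|u\cdot x|\le\tau/\sqrt d$.*
2. *For every unit $u$, at least $T_2$ examples have $(u\cdot x)^2\ge\kappa$.*
3. *For $a\in[3/4,1]$, every collection of at least $dm^a$ examples has $\sum xx^\top\succeq(m^{3a-2}/32)I$.*

We call a dataset of unit vectors *regular* if $m$ is large and these three properties hold. In particular, it has $G\succeq(m/32)I$.

**Proposition 4.2.** *On a regular dataset, Algorithm 1 has regret at most $dL-d\ln(KL)+O(d)$ against every adversary.*

**Proposition 4.3.** *On a regular dataset, $R^{\rm rand}\le dL-d\ln L+O(d)$.*

**Proposition 4.4.** *On a regular dataset, $R^{\rm fix}\ge dL-d\ln L-O(d)$.*

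**Proof of Theorem 1.4** If $m<m_0$, all the quantities in the theorem are $O(d)$ by Theorem 1.3. Otherwise, assume that $X$ is regular. The three propositions give everything except the lower bound on $R^{\rm self}$. For this we bound $\Lambda$ in two ways.

First, $\Lambda\ge R^{\rm fix}-9d\ge dL-d\ln L-O(d)$.

Second, $X$ maps the centered cube of side $d^{-1/2}$ in $\mathbb R^d$ into $V\cap[-\frac12,\frac12]^n$. Hence $\Lambda\ge\ln\det G-d\ln d\ge dL-d\ln d-O(d)$.

Together these give $\Lambda\ge dL-d\ln K-O(d)$. Now apply $R^{\rm self}\ge\Lambda-d\ln(1+L)-2d$. $\square$

## 5 How Much Noise the Gain Tolerates

Noise of size $\eta$ contains a scaled copy of the game of Section 4, which costs $\Omega(\eta^2dL)$ in every order. The next two propositions, proved in Appendix C, show that this is the right order for the price of noise.

**Proposition 5.1.** *Every dataset of unit vectors has $R_\eta^{\rm rand}\le4+O(\eta^2dL)$. Every regular dataset has $R^{\rm rand}_\eta\ge1/128$.*

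**Proposition 5.2.** *There is an absolute constant $C_2$ with the following property. Suppose $\min\{d,n^{2/d}\}\ge C_2$, and put $s=\min\{d,n^{2/d}/100\}$. Then, with probability at least $0.98$ over spherical data, $R^{\rm self}_\eta=O(1/s+\eta^2dL)$ for every $\eta>0$.*

**Proof of Theorem 1.5** Reveal $w^*$ to the learner and write $y=Xw^*+\eta y'$ with $y'\in[-1,1]^n$. The regret equals $\eta^2$ times the regret of the predictions $(\hat y_t-w^*\cdot x_t)/\eta$ on $y'$. Hence $R_\eta^{\rm self}\ge\eta^2R^{\rm self}=\Omega(\eta^2dL)$, by Theorem 1.4 and $R^{\rm self}\ge d$. With Proposition 5.1, this gives the upper bound.

If $\min\{d,n^{2/d}\}<C_2$, the lower bound follows from $\mathcal G_\eta\ge1$. Otherwise $m\ge m_0$, provided $C_2$ is large enough. Lemma 4.1 and the two propositions then give $\mathcal G_\eta=\Omega(\min\{s,1/(\eta^2dL)\})$. Combining this with $\mathcal G_\eta\ge1$ finishes the proof. $\square$

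## 6 Conclusion and Limitations

With bounded adversarial labels, the largest possible saving from ordering in linear regression is $d\ln\ln(n/d)\pm O(d)$. On spherical data, the large noiseless gain of [KMT23] tolerates only the noise allowed by Theorem 1.5.

Our results concern squared loss and an unconstrained linear comparator. The constants in the $O(d)$ terms of Theorem 1.4 and Proposition 3.4 are large, so those separations are asymptotic. We do not claim that the learner of Proposition 3.1 is efficient. Determining $R^{\rm self}$ to within $O(d)$ on every dataset remains open.

## A Missing Proofs from Section 3

### A.1 The Upper Bound

Let $\mu$ be the probability measure on $V$ with density $e^{-U}/Z$.

*Proof of Proposition 3.1.* For $f\in V$, let $\bar f$ be its coordinatewise clipping to $[-1,1]$. For $y\in[-1,1]^n$, a coordinatewise check gives $\|\bar f-y\|^2+2U(f)\le\|f-y\|^2$. Therefore
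$$\int e^{-\|\bar f-y\|^2/2}\,d\mu(f)\ge\frac1Z\int_Ve^{-\|f-y\|^2/2}\,df=\frac{(2\pi)^{d/2}}Z\,e^{-\|y-Py\|^2/2}.$$
The expert $\bar f$ has total loss $\|\bar f-y\|^2$ in every order, and the best comparator has loss $\|y-Py\|^2$. Apply Fact 2.1. $\square$

*Proof of Lemma 3.2.* Draw $f\sim\mu$ and put $u_i=\mathbf E\,|f(i)|(|f(i)|-1)_+$. Integration by parts on $V$ gives
$$\sum_iu_i=\mathbf E\langle f,\nabla U(f)\rangle=d.$$
Let $N_i$ be the integer nearest to $f(i)/8$. We claim that its entropy satisfies $H(N_i)\le3u_i$. Comparing with the law on $\mathbb Z$ proportional to $\theta^{|k|}$ gives, for every $\theta\in(0,1)$,
$$H(N_i)\le\mathbf E|N_i|\ln\frac1\theta+\ln\frac{1+\theta}{1-\theta}.$$

Case 1: $u_i=0$. Then $N_i=0$ almost surely.

Case 2: $u_i>1$. Pointwise, $|N_i|\le|f(i)|(|f(i)|-1)_+$. Taking $\theta=1/2$ gives $H(N_i)\le u_i\ln2+\ln3\le3u_i$.

Case 3: $0<u_i\le1$. The measure $\mu$ is symmetric and log-concave, and hence so is the law of $f(i)$. Thus $S(z)=\Pr(|f(i)|>z)$ is log-concave on $[0,\infty)$, with $S(0)=1$. It follows that $S(2k)\le q^k$ for $k\ge1$, where $q=S(2)\le u_i/2$ by Markov's inequality. So
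$$\mathbf E|N_i|=\sum_{k\ge1}S(8k-4)\le\frac{q^2}{1-q^4}\le u_i^2.$$
Taking $\theta=u_i/2$ gives $H(N_i)\le u_i^2\ln(2/u_i)+2u_i\le3u_i$.

By subadditivity, $H(N_1,\dots,N_n)\le3d$. Some value of this vector therefore has probability at least $e^{-3d}$. That is, some axis-parallel cube of side $8$ meets $V$ in a convex set $D$ with $\mu(D)\ge e^{-3d}$. The density of $\mu$ is at most $1/Z$, so $\mathrm{vol}_d(D)\ge Ze^{-3d}$.

On the other hand, $\frac12(D-D)\subseteq V\cap[-4,4]^n$. The Brunn–Minkowski inequality gives $\mathrm{vol}_d(D)\le\mathrm{vol}_d(\frac12(D-D))\le8^de^{\Lambda/2}$. $\square$

### A.2 The Lower Bound

*Proof of Proposition 3.3.* If the labels are independent uniform signs, (1) gives $\mathbf E\,\mathrm{Reg}=\sum_t\mathbf E\hat y_t^2+\mathrm{tr}\,P\ge d$.

Now draw $f$ uniformly from $V\cap[-\delta,\delta]^n$. Given $f$, let the labels be independent signs with means $f(i)$. Fix a deterministic self-directed learner. Its choice in round $t$ depends only on earlier labels. So, given $f$ and those labels, $y_t$ has mean $f_t$. Put $a_t=\mathbf E[f_t\mid y_1,\dots,y_{t-1}]$. Since $\|y-f\|^2-\|y-Py\|^2=\|Py-f\|^2$,
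$$\mathbf E\,\mathrm{Reg}=\sum_t\mathbf E(\hat y_t-f_t)^2+\mathbf E\|Py-f\|^2\ge\sum_t\mathbf E(a_t-f_t)^2+\mathbf E\|Py-f\|^2.\tag{2}$$
The last term equals $\sum_iP_{ii}\,\mathbf E(1-f(i)^2)$, which lies in $[(1-\delta^2)d,\,d]$.

Let $\mathrm{kl}(z,a)$ be the relative entropy between random signs with means $z$ and $a$. Its second derivative in $z$ is $1/(1-z^2)$. Hence $\mathrm{kl}(z,a)\le(z-a)^2/(2(1-\delta^2))$ for $z,a\in[-\delta,\delta]$. The sequence $y_1,\dots,y_n$ and the vector $y$ determine each other, so the chain rule gives
$$I(f;y)=\sum_t\mathbf E\,\mathrm{kl}(f_t,a_t)\le\frac{\sum_t\mathbf E(a_t-f_t)^2}{2(1-\delta^2)}.\tag{3}$$

Let $h$ denote differential entropy on $V$. Since $\mathbf E\|f-Py\|^2\le d$, the Gaussian maximum-entropy bound yields
$$I(f;y)\ge h(f)-h(f-Py)\ge\frac\Lambda2+d\ln(2\delta)-\frac d2\ln(2\pi e).$$
By (2) and (3), $\mathbf E\,\mathrm{Reg}\ge(1-\delta^2)(2I(f;y)+d)$. Substituting the last display proves the claim. $\square$

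## B Missing Proofs from Section 4

### B.1 Regular Datasets

*Proof of Lemma 4.1.* Condition on the event of Fact 2.3, where the error is $C_1m^{-1/2}$. By Fact 2.4, the slab in part 1 contains at most a fraction $\tau+2C_1m^{-1/2}\le2\tau$ of the examples.

For part 2, integrate the density over $[\sqrt\kappa,2\sqrt\kappa]$ and use $1-4\kappa\ge e^{-8\kappa}$:
$$\Pr(u\cdot x\ge\sqrt\kappa)\ge\tfrac14\sqrt{d\kappa}\,e^{-4\kappa d}\ge m^{-0.04}/40.$$
For large $m$, we have $n(m^{-0.04}/40-C_1m^{-1/2})\ge T_2$.

For part 3, take $T\ge dm^a$ examples and apply part 1 with $\tau=T/(4n)$. At least $T/2$ of them lie outside the slab. So $\sum(u\cdot x)^2\ge T^3/(32n^2d)\ge m^{3a-2}/32$. $\square$

### B.2 Removing the Regularizer

We start with a one-step identity. Let $A\succ0$, $b,x\in\mathbb R^d$ and $y,g\in\mathbb R$. Put
$$z=x^\top A^{-1}b,\quad\ell=x^\top A^{-1}x,\quad h=\frac\ell{1+\ell},\quad B=A+xx^\top,\quad b'=b+yx.$$
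The Sherman–Morrison formula gives $b'^\top B^{-1}b'-b^\top A^{-1}b=y^2-(1-h)(y-z)^2$. Hence the prediction $\hat y=(1-h)z+hg$ satisfies
$$(\hat y-y)^2-y^2+b'^\top B^{-1}b'-b^\top A^{-1}b=h(y-g)^2-h(1-h)(z-g)^2.\tag{4}$$
Also $h\le\ln(1+\ell)=\ln\det B-\ln\det A$.

**Lemma B.1.** *Let the examples have norm at most $1$, and let $\lambda_0\ge1$. Run steps 1, 3 and 5 of Algorithm 1 with any order and any $\Delta_t\ge0$. Suppose that $\sum_t\Delta_t=\lambda_0$, and that $\Delta_t>0$ only when $G_t\succeq\lambda_0I$. Then*
$$\mathrm{Reg}\le\ln\det(G/\lambda_0)+d+4+\sum_t\Big(16\Delta_t\|w_t\|^2-\tfrac14\ell_t(w_t\cdot x_t)^2\Big).$$

*Proof.* The hypotheses give $A_t\succeq\lambda_0I$ for all $t$, so $\ell_t\le1$. Let $B_t=A_{t-1}+x_tx_t^\top=A_t+\Delta_tI$. With $g=0$, the right side of (4) is at most $\ln(1+\ell_t)-\ell_t(w_t\cdot x_t)^2/4$.

Next we pass from $B_t$ to $A_t$. These matrices commute and $B_t\preceq2A_t$, so $A_t^{-1}-B_t^{-1}\preceq2\Delta_tB_t^{-2}$. Moreover,
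$$B_t^{-1}b_t=w_t+(y_t-w_t\cdot x_t)B_t^{-1}x_t$$
has norm at most $2\|w_t\|+1/\lambda_0$. Thus
$$b_t^\top A_t^{-1}b_t-b_t^\top B_t^{-1}b_t\le16\Delta_t\|w_t\|^2+4\Delta_t/\lambda_0^2.$$
Add this to (4) and sum over $t$. Since $A_n=G$, the left side telescopes to (1). Finally, $\sum_t4\Delta_t/\lambda_0^2\le4$, and
$$\sum_t\ln(1+\ell_t)=\ln\det(G/\lambda_0)+\sum_t\ln\frac{\det B_t}{\det A_t}\le\ln\det(G/\lambda_0)+\sum_t\frac{d\Delta_t}{\lambda_0}.$$
The last sum equals $d$. $\square$

**Corollary B.2.** *Let the examples have norm at most $1$. Run Algorithm 1 with any selection rule and any parameters $\lambda_0\ge1$, $\kappa>0$ and $T_1<T_2\le n$. Suppose that*

- *(i) $G_{T_1}\succeq\lambda_0I$;*
- *(ii) $(w_t\cdot x_t)^2\ge\kappa\|w_t\|^2$ for $T_1<t\le T_2$;*
- *(iii) $\ln\det G_{T_2}-\ln\det(\lambda_0I+G_{T_1})\ge64\lambda_0/\kappa$.*

*Then $\mathrm{Reg}\le\ln\det(G/\lambda_0)+d+4$.*

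*Proof.* We have $\det A_t\le(1+\ell_t)\det A_{t-1}$. So (iii) gives $\sum_{T_1<t\le T_2}\kappa\ell_t/64\ge\lambda_0$, and step 4 makes $\lambda_{T_2}=0$. By (i), Lemma B.1 applies. By (ii), every term of its sum is nonpositive. $\square$

### B.3 The Two Upper Bounds

Since $\mathrm{tr}\,G=n$, we have $\ln\det G\le dL$. In both proofs below, $1\le\lambda_0\le L^2$ for large $m$. Hence $G_{T_1}\succeq(m^{1/4}/32)I\succeq\lambda_0I$ in every order.

*Proof of Proposition 4.2.* We check the conditions of Corollary B.2. Condition (i) was just verified. Condition (ii) follows from Lemma 4.1(2), because fewer than $T_2$ examples have been labeled before round $t\leq T_2$.

For (iii), Lemma 4.1(3) gives $\ln\det G_{T_2}\ge d(0.85L-\ln32)$. The trace bound gives $\ln\det(\lambda_0I+G_{T_1})\le d(0.75L+\ln3)$. For large $m$, the difference is at least $dL/20$, while $64\lambda_0/\kappa=0.0064\,dL$. Therefore $\mathrm{Reg}\le dL-d\ln\lambda_0+d+4$. $\square$

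*Proof of Proposition 4.3.* Take $\Delta_t=2^{-24}/t$ for $T_1<t\le T_2$, and $\Delta_t=0$ otherwise. Then $\lambda_0=\sum_t\Delta_t=\Theta(L)$.

Fix a round $t\in(T_1,T_2]$, its history, and unit vectors $u,v$. Apply Lemma 4.1(1) with $\tau=1/16$. At least $n-T_2-n/4\ge n/2$ unlabeled examples have both $|u\cdot x|$ and $|v\cdot x|$ above $1/(16\sqrt d)$. So the conditional expectation of $(u\cdot x_t)^2(v\cdot x_t)^2$ is at least $2^{-17}/d^2$.

Take $u$ parallel to $w_t$, and let $v$ range over an eigenbasis of $A_{t-1}$. This gives
$$\mathbf E\big[\ell_t(w_t\cdot x_t)^2\mid\text{history}\big]\ge2^{-17}\|w_t\|^2\,\frac{\mathrm{tr}A_{t-1}^{-1}}{d^2}\ge\frac{2^{-17}\|w_t\|^2}{\mathrm{tr}A_{t-1}}\ge\frac{2^{-18}\|w_t\|^2}t,$$
since $\mathrm{tr}A_{t-1}\le d\lambda_0+t\le2t$. The sum in Lemma B.1 therefore has nonpositive expectation, and the claim follows. $\square$

### B.4 Orders That Ignore the Labels

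Let $\psi$ denote clipping to $[-\frac12,\frac12]$. We use the following form of the van Trees inequality.

**Lemma B.3.** *Let $w\in\mathbb R^d$ have a density $p$ that is either Gaussian, or Lipschitz with compact support. Suppose $J_0=\mathbf E[\nabla\ln p\,(\nabla\ln p)^\top]$ is finite and positive definite. Given $w$, let the labels be independent signs with means $\psi(w\cdot x)$. For every fixed order and every learner,*
$$\mathbf E(\hat y_t-\psi(w\cdot x_t))^2\ge\alpha_t^2\,x_t^\top J_{t-1}^{-1}x_t,$$
*where $\alpha_t=\Pr(|w\cdot x_t|<\frac12)$ and $J_{t-1}=J_0+\sum_{\tau<t}\big(1+2\mathbf E(w\cdot x_\tau)^2\big)x_\tau x_\tau^\top$.*

*Proof.* The gradient in $w$ of the joint log-density of $(w,y_1,\dots,y_{t-1})$ is
$$S=\nabla\ln p(w)+\sum_{\tau<t}\frac{y_\tau\psi'(w\cdot x_\tau)}{1+y_\tau\psi(w\cdot x_\tau)}\,x_\tau.$$
Given $w$, the summands are independent with mean zero. Their scalar coefficients have second moment $\psi'^2/(1-\psi^2)\le1+2(w\cdot x_\tau)^2$. Hence $\mathbf E\,SS^\top\preceq J_{t-1}$.

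Integration by parts gives $\mathbf E[(\hat y_t-\psi(w\cdot x_t))S]=\alpha_tx_t$. Take the inner product with $J_{t-1}^{-1}x_t$ and apply Cauchy–Schwarz. $\square$

Using $w$ itself as the comparator, these labels give
$$\mathbf E\,\mathrm{Reg}\ge\sum_t\mathbf E(\hat y_t-\psi(w\cdot x_t))^2-\sum_t\mathbf E\big(|w\cdot x_t|-\tfrac12\big)_+^2.\tag{5}$$

*Proof of Proposition 4.4.* Fix the order, and take $w\sim N(0,\sigma^2I)$ with $\sigma^2=1/(8L)$. Chebyshev's inequality gives $\alpha_t\ge1-4\sigma^2$. Also $J_{t-1}\preceq(1+2\sigma^2)(\sigma^{-2}I+G_{t-1})$. So the first sum in (5) is at least
$$(1-10\sigma^2)\sum_tx_t^\top(\sigma^{-2}I+G_{t-1})^{-1}x_t\ \ge\ (1-10\sigma^2)\ln\det(I+\sigma^2G)\ \ge\ \Big(1-\frac5{4L}\Big)d\ln\frac m{256L}.$$
This is at least $dL-d\ln L-O(d)$. By the Gaussian tail bound, the second sum in (5) is at most
$$n\int_0^\infty4r\,e^{-(r^2+1/4)/(2\sigma^2)}\,dr=4n\sigma^2e^{-L}\le d.\qquad\square$$

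### B.5 A Tight Example for All $n$ and $d$

*Proof of Proposition 3.4.* Since $R^{\rm rand}\ge R^{\rm fix}$, we may assume that $m$ is large. Let $M=\lfloor m\rfloor$ and $k=\lceil\sqrt M\rceil$. For each $j\le d$, form a block of $k$ copies of $e_j$ and $M-k$ copies of $e_j/\sqrt L$. Pad the dataset with zero vectors. Then $G=\gamma I$, where $\gamma=k+(M-k)/L\le m$.

*A good order.* The regret is a sum over blocks, and predicting $0$ on the zero vectors adds nothing. In each block, run the one-dimensional forecaster with the long vectors first. Use $\lambda_0=L/200$, $\kappa=1$, $T_1=\lceil\lambda_0\rceil$ and $T_2=k$.

Conditions (i) and (ii) of Corollary B.2 are immediate. Condition (iii) holds because $\ln(k/(2\lambda_0+1))\ge0.4L\ge64\lambda_0$. Hence
$$R^{\rm fix}\le d\ln\gamma-d\ln L+O(d).$$

*Random order.* Let the coordinates of $w$ be independent, with density $2\cos^2(\pi z)$ on $[-\frac12,\frac12]$. Then $J_0=4\pi^2I$, $\alpha_t=1$, and the second sum in (5) vanishes. The matrices $J_t$ are diagonal. An example $x$ adds at most $\|x\|^2(1+\|x\|^2/2)$ to the entry of its block. For large $m$, these contributions total at most $\gamma(1+1/L)$ per block.

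Put $\beta=\gamma(1+1/L)/(M-1)$. Given the $r$-th example to appear from a block, the expected contribution of the earlier ones is at most $(r-1)\beta$. That example has expected squared norm $\gamma/M$. By Lemma B.3 and Jensen's inequality, each block contributes to (5) at least
$$\sum_{r=1}^M\frac{\gamma/M}{4\pi^2+(r-1)\beta}\ \ge\ \frac\gamma{M\beta}\ln\Big(1+\frac{M\beta}{4\pi^2}\Big)\ \ge\ \Big(1-\frac2L\Big)\ln\frac\gamma{4\pi^2}.$$
Since $\ln\gamma\le L$, we obtain $R^{\rm rand}\ge d\ln\gamma-O(d)$. $\square$

## C Missing Proofs from Section 5

### C.1 Learning with Hints

We supply the forecaster with a hint $g_t$ for each label, as in [JC24].

**Lemma C.1.** *Let the examples be unit vectors, and let $y=Xw^*+\xi$ with $\|w^*\|=1$ and $\|\xi\|_\infty\le\eta$. Suppose a number $g_t$ is available before each prediction. For every $\varepsilon\in(0,1]$, some learner satisfies, in every order,*
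$$\mathrm{Reg}\le2\varepsilon+2\eta^2d\Big(1+\ln\frac{3m}\varepsilon\Big)+2\sum_t(|y_t-g_t|-\eta)_+^2.$$

*Proof.* Let $A_0=(I/\varepsilon+mG^{-1})^{-1}$. Predict as in (4), with $A=A_0+G_{t-1}$, $b=b_{t-1}$ and $g=g_t$.

Let $u=G^{-1}b_n=w^*+G^{-1}X^\top\xi$. We have
$$b_n^\top(A_0+G)^{-1}b_n\ge2u\cdot b_n-u^\top(A_0+G)u=b_n^\top G^{-1}b_n-u^\top A_0u.$$
Summing (4) therefore gives $\mathrm{Reg}\le u^\top A_0u+\sum_th_t(y_t-g_t)^2$.

Since $A_0\preceq\varepsilon I$ and $A_0\preceq G/m$, the first term is at most $2\varepsilon+2\|P\xi\|^2/m\le2\varepsilon+2d\eta^2$. For the sum, use $h_t(y_t-g_t)^2\le2\eta^2h_t+2(|y_t-g_t|-\eta)_+^2$ together with
$$\sum_th_t\le\ln\det\big((1+m)I+G/\varepsilon\big)\le d\ln(3m/\varepsilon).\qquad\square$$

We generate hints by the passive-aggressive rule [CDK+06]. Maintain a vector $v$, starting from some $v_0$, and use $g_t=v\cdot x_t$. After seeing $y_t$, project $v$ onto the slab $\{w:|w\cdot x_t-y_t|\le\eta\}$. This slab contains $w^*$, and $v$ moves a distance $(|y_t-g_t|-\eta)_+$. So the Pythagorean inequality gives
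$$\sum_t(|y_t-g_t|-\eta)_+^2\le\|v_0-w^*\|^2,\tag{6}$$
where the sum is over the rounds in which the rule is used.

### C.2 Random Order

*Proof of Proposition 5.1.* The upper bound follows from Lemma C.1 with $\varepsilon=1$ and (6) with $v_0=0$.

For the lower bound, let the adversary add no noise, so that regret equals loss. Let $\Pi$ be the projection onto the orthogonal complement of $x_1,\dots,x_{t-1}$. Given the order and the past labels, $\Pi w^*$ is symmetric. So, as in [KMT23, Lemma 3.2], the expected loss in round $t$ is at least $\mathbf E\|\Pi x_t\|^2/d$.

For $t\le\lceil d/2\rceil$, the projection $\Pi$ has rank at least $d/2$, and it annihilates the labeled examples. The mean of $\|\Pi x\|^2$ over the unlabeled examples is thus at least $\mathrm{tr}(\Pi G)/n\ge1/64$. Summing over these rounds gives $1/128$. $\square$

### C.3 A Noise-Tolerant Order

*Proof of Proposition 5.2.* Let $k=C_3d$, where $C_3$ is an integer with $2C_1/\sqrt{C_3}\le1/8$. For $C_2$ large, we have $2\le s\le d\le L$. Fix a unit vector $e$, write $x_\perp=x-(x\cdot e)e$, and consider the band
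$$\mathcal B=\{x:\ \|x\|=1,\ x\cdot e>0,\ 1/(2s)\le\|x_\perp\|^2\le1/s\}.$$

*The band contains enough examples.* On $\mathcal B$, the value $x\cdot e$ ranges over an interval of length at least $1/(4s)$. By Fact 2.4, $\mathcal B$ has measure at least $(2s)^{-d/2}/8$. Since $n\ge(100s)^{d/2}$, the expected number of examples in it is at least $50^{d/2}/8$.

Extend $X$ to an infinite i.i.d. sequence, and let $x_1,\dots,x_k$ be its first $k$ points in $\mathcal B$. They are independent and uniform on $\mathcal B$. For $C_2$ large, Chebyshev's inequality shows that they all belong to $X$ with probability at least $0.99$.

*These examples are well conditioned.* Fix a unit vector $v$ with $v\cdot e\ge0$. For $x$ uniform on $\mathcal B$, the direction of $x_\perp$ is uniform. By symmetry and Fact 2.4, with probability at least $1/4$ we have $v_\perp\cdot x_\perp\ge\|v_\perp\|\|x_\perp\|/(2\sqrt d)$. Since $x\cdot e\ge1/\sqrt2$, this event implies $v\cdot x\ge(8sd)^{-1/2}$.

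By Fact 2.3, with probability at least $0.99$, at least $k/8$ of the $k$ points satisfy this inequality, simultaneously for all such $v$. Then $G_k\succeq\frac k{64sd}I$. Whatever the noise, the least-squares estimate $\hat w$ from these $k$ labels satisfies
$$\|\hat w-w^*\|^2\le k\eta^2/\lambda_{\min}(G_k)\le64sd\eta^2.$$

*The learner.* Label $x_1,\dots,x_k$ first. Use the hints $g_1=0$ and $g_t=\rho_ty_1$ for $2\le t\le k$, where $\rho_t=(x_t\cdot e)/(x_1\cdot e)\le\sqrt2$. We have $\|x_t-\rho_tx_1\|\le(1+\sqrt2)/\sqrt s$, and $w^*$ is uniform and independent of $X$. Hence
$$\mathbf E\,y_1^2\le\frac2d+2\eta^2,\qquad\mathbf E(y_t-g_t)^2\le\frac{12}{sd}+12\eta^2\quad(2\le t\le k).$$
These terms sum to $O(1/s+\eta^2d)$.

Label the remaining examples in any order, with passive-aggressive hints started from $v_0=\hat w$. By (6), they contribute at most $64sd\eta^2\le64\eta^2dL$ to the sum in Lemma C.1. Applying that lemma with $\varepsilon=1/d$ gives expected regret $O(1/s+\eta^2dL)$. $\square$
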